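# Consistency of regularized spectral clustering without connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of regularized spectral clustering when the bandwidth $h$ of the similarity graph is so small that almost all of its $n$ vertices are isolated. The regularizer is the norm of a Matérn kernel of smoothness $\nu$ on $\mathbb R^d$. Above a sharp threshold, which is $n^2h^d\to\infty$ for $\nu>1$ and $n^2h^{d+1}\to\infty$ for the Laplace kernel, the target functions converge to eigenfunctions of a second order elliptic operator, however fast the regularization parameter tends to zero. This includes the ridgeless algorithm, which selects the function of least norm among those with zero graph energy. For $\nu\le1$ the limit is always the classical limit of spectral clustering. For $\nu>1$ there is a phase transition in the regularization parameter, and we identify the limit in each phase. Necessary and sufficient conditions for consistency follow.

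**Keywords:** Regularized spectral clustering; Graph Laplacian; Sample-dependent bandwidth; Ridgeless interpolation; Homogenization

## 1. Introduction

A clustering algorithm is consistent if the partitions it computes from a growing sample converge to a partition of the underlying distribution. For spectral clustering with a fixed similarity function, this was established by von Luxburg et al. [15].

Suppose instead that $n$ points with density $q$ on $\mathbb R^d$ are joined at distances up to $h$, and that $h\to0$. The limit is then described by the operator $-q^{-1}\operatorname{div}(q^2\nabla\,\cdot)$, which we call the *classical limit*. García Trillos and Slepčev [11] proved this essentially down to the connectivity threshold $nh^d\asymp\log n$, and rates are given in [10]. Armstrong and Venkatraman [2] reach the percolation threshold, where $nh^d$ is a constant, by working on the giant component. No such theorem can hold for the graph Laplacian when $nh^d\to0$, since its null space then has dimension $n-o(n)$; compare the discussion in Divol [8].

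The regularized spectral clustering of Belkin et al. [4] adds the squared norm of a reproducing kernel Hilbert space (RKHS), with weight $\gamma$, to the graph energy. Cao and Chen [6] proved its consistency for a fixed kernel and raised the question of a bandwidth that depends on the sample size. Their rate is slower than that of [15], which leaves open what the regularizer gains.

This paper settles the question for compactly supported similarities and Matérn regularizers in the whole range $nh^d\to0$. The findings are as follows.

1. Connectivity is unnecessary. For smoothness $\nu>1$ the classical limit can be recovered exactly when $n^2h^d\to\infty$, that is, when the number of edges diverges.
2. The algorithm does not overfit. Above the threshold it has a continuum limit even in the ridgeless case, where the graph energy is required to vanish. For $\nu\le1$ this is the classical limit.
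3. For $\nu>1$ the classical limit is obtained exactly when $\gamma$ vanishes more slowly than a critical order. At that order the coefficient $q^2$ is replaced by the solution of a homogenization problem. Below it, the coefficient is a multiple of $q^{2+4(\nu-1)/d}$.

Kernel estimators of Laplacian spectra that use no graph were studied in [17,18]. They put $\nabla f$ directly into the objective, and their analysis requires a lower bound on $\gamma$. The ridgeless objective here contains only an RKHS norm, and the Dirichlet energy emerges from the constraints $f(x_i)=f(x_j)$. Minimum norm solutions of related problems occur in self-supervised learning [14], where the role of the function class for disconnected pairs was stressed in [21]. We know of no earlier continuum limit for them. In contrast with our second finding, ridgeless regression of noisy data with Laplace and Sobolev kernels is inconsistent in fixed dimension [5,19].

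The error decomposition of [6] is not available for small $\gamma$, because the empirical clustering objective is then far from its mean. We prove variational convergence instead, using several ideas from homogenization: stationary correctors [12], lower bounds through blow-up measures [1,20], moment conditions in place of uniform ellipticity [16], and the capacity heuristic of Cioranescu and Murat [7]. The new difficulties are that each edge constrains one directional difference at one random location, that the norm is of higher order and usually nonlocal, and that the constraints may have to hold exactly.

Section 2 introduces the algorithm. Section 3 defines its limit and states Theorems 3.3 and 3.4. Section 4 proves the convergence of the clustering objective, and Section 5 deduces the main results.

## 2. Regularized spectral clustering

The following conditions are in force throughout.

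**General assumption.** The set $X\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain. The probability measure $\rho$ has a density $q$ that is continuous and positive on $\overline X$. The profile $\eta$ is radial, continuous and positive on the closed unit ball $B$, and zero outside it. The bandwidth $h=h_n$ satisfies $nh^d\to0$.

For example, $\eta$ may be the indicator of $B$ or a truncated Gaussian.

### 2.1. Spectral clustering

Let $\mathbf x=\{x_i\}_{i=1}^n$ be drawn independently from $\rho$, with empirical measure $\rho_n$. We write $\|\cdot\|_2$ for the norm of $L^2(\rho)$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the norm and inner product of $L^2(\rho_n)$.

An *edge* is a pair $e=(i,j)$ with $i<j$ and $|x_i-x_j|\le h$. Put
$$
x_e=x_i,\qquad z_e=\frac{x_j-x_i}{h},\qquad D_ef=\frac{f(x_j)-f(x_i)}{h},\qquad N=\binom n2h^d,\qquad \delta=N^{-1/d}.
$$
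The expected number of edges is of order $N$, and $\delta$ is their typical spacing. The General assumption gives $N/n\to0$ and $h/\delta\to0$.

Let $L_n$ be the unnormalized graph Laplacian with weights $\eta(z_e)$, and let $\mathbf f=(f(x_i))_{i\le n}$. The *empirical clustering objective* is
$$
\mathcal E_{\mathbf x}(f)=\frac{\mathbf f^TL_n\mathbf f}{Nh^2}=\frac1N\sum_e\eta(z_e)(D_ef)^2. \tag{2.1}
$$

### 2.2. Regularized spectral clustering algorithm

Fix $\nu>0$ and put $r=\nu+d/2>1$. The Matérn kernel is $K(x,y)=k(x-y)$, where $\hat k(\zeta)=(1+|\zeta|^2)^{-r}$. For $\nu=1/2$ it is a multiple of the Laplace kernel $e^{-|x-y|}$. Its RKHS is $\mathcal H_K=H^r(\mathbb R^d)$, and we write
$$
\|f\|_K^2=(2\pi)^{-d}\int(1+|\zeta|^2)^r|\hat f|^2,\qquad |f|_j^2=(2\pi)^{-d}\int|\zeta|^{2j}|\hat f|^2\quad(j\ge0).
$$

For $\gamma>0$ the target functions $f_{\mathbf x,1},f_{\mathbf x,2},\dots$ are defined successively:
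$$
f_{\mathbf x,k}\in\arg\min\Big\{\mathcal E_{\mathbf x}(f)+\gamma\|f\|_K^2:\ \|f\|_n=1,\ \langle f,1\rangle_n=0,\ \langle f,f_{\mathbf x,i}\rangle_n=0\ \ (i<k)\Big\}. \tag{2.2}
$$
The sign of $f_{\mathbf x,1}$ gives two clusters. By $\gamma=0$ we mean the *ridgeless algorithm*: minimize $\|f\|_K$ under the same constraints and the additional constraint $\mathcal E_{\mathbf x}(f)=0$. For each $k$ the minimizers exist with probability tending to one.

The normalization and the separate choice of similarity and kernel are those of [4]. In [6] one kernel plays both roles. That is not possible here: by the representer theorem, the target function would be supported on a set of volume $O(nh^d)$.

We also need a local form of $|f|_r$. Write $r=m+s$ with $m\in\mathbb N$ and $0\le s<1$. Set $\Psi_f=|\nabla^mf|^2$ if $s=0$, and otherwise
$$
\Psi_f(x)=c_{d,s}\int\frac{|\nabla^mf(x)-\nabla^mf(y)|^2}{|x-y|^{d+2s}}\,dy,
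$$
with the constant for which $|f|_r^2=\int\Psi_f$. Restricting all integrations to a set $U$ defines $|f|_{r,U}^2$. Thus $|f|_{r,U}^2\le\int_U\Psi_f$.

## 3. The limit version of the algorithm and main results

The relevant scales are
$$
\sigma=\begin{cases}h^{2\nu-2},&\nu<1,\\ \log(\delta/h),&\nu=1,\\ \delta^{2\nu-2},&\nu>1,\end{cases}
\qquad\Lambda=\frac N\sigma,\qquad\tau_n=\gamma_n\Lambda. \tag{3.1}
$$
We shall see that $\Lambda$ is the order of the squared norm needed to make a smooth function take equal values at the ends of every edge. Note that $\Lambda\to\infty$ implies $N\to\infty$, and that
$$
\Lambda=\delta^{2-2r}\quad(\nu>1),\qquad \Lambda=o(\delta^{2-2r})\quad(\nu\le1). \tag{3.2}
$$

Put $\alpha_n=1+\tau_n$ and $\beta_n=1+1/\tau_n$. With the convention $\infty\cdot0=0$, the target functions are, for every $\gamma_n\ge0$, the successive minimizers of
$$
F_n(f)=\beta_n\mathcal E_{\mathbf x}(f)+\alpha_n\Lambda^{-1}\|f\|_K^2. \tag{3.3}
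$$

A continuous positive function $a$ on $(0,\infty)$ defines a *limit clustering objective* and an operator on $L^2(\rho)$ with Neumann boundary conditions:
$$
\mathcal E(u)=\int_Xa(q^2)|\nabla u|^2\,dx,\qquad L_au=-q^{-1}\operatorname{div}\big(a(q^2)\nabla u\big).
$$
Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. Let $\mathcal B_k(a)$ be the compact set of orthonormal systems $(\phi_1,\dots,\phi_k)$ with $L_a\phi_i=\lambda_i\phi_i$. The classical limit corresponds to $a(t)=t$. Constant factors in $a$ do not affect $\mathcal B_k(a)$.

For $\nu>1$ the coefficient comes from a variational problem. Let $P_t$ be the law of the Poisson process on $\mathbb R^d\times B$ with intensity $t\,dy\,dz$, and let $Q_R=(0,R)^d$.

**Definition 3.1.** Let $\nu>1$. An *admissible pair* of intensity $t$ and mean $\xi$ consists of $\omega\sim P_t$ and a random field $V=\nabla v$, $v\in H^r_{\rm loc}$. The pair must be jointly stationary under translations in $y$, with $\mathbb E|V(0)|^p<\infty$ for all $p<2$ and $\mathbb EV(0)=\xi$. Its *cost* with parameter $b\in(0,\infty]$ is $\mathbb E[b\,\mathcal S+\mathcal R]$, where
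$$
\mathcal S=\sum_{(y,z)\in\omega,\ y\in Q_1}\eta(z)\,(z\cdot V(y))^2,\qquad\mathcal R=\int_{Q_1}\Psi_v .
$$
We denote by $A(b)$ the infimum of the cost for $t=1$ and a unit vector $\xi$.

**Proposition 3.2.** *Let $\nu>1$ and $\kappa=1+2(\nu-1)/d$. The infimum of the cost for intensity $t$ and mean $\xi$ is $A_t|\xi|^2$, where $A_t=t^\kappa A(bt^{1-\kappa})$. The function $A$ is continuous on $(0,\infty)$, and $0<A(b)\le A(\infty)<\infty$.*

**Proof.** By stationarity, $\mathbb E\mathcal S$ and $\mathbb E\mathcal R$ are unchanged if $Q_1$ is replaced by another set of volume one. Hence the infimum is rotation invariant, and it is homogeneous of degree two in $\xi$. Contracting space by the factor $t^{1/d}$ multiplies the intensity and $\mathbb E\mathcal S$ by $t$, and $\mathbb E\mathcal R$ by $t^{(2r-2)/d}=t^\kappa$.

As an infimum of nondecreasing affine functions, $A$ is nondecreasing and concave. The constant field shows that it is finite on $(0,\infty)$, so it is continuous there. The inequalities $A(b)>0$ and $A(\infty)<\infty$ are proved in Section 4.6. □

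For $\nu\le1$ put $\varsigma(z)=c_\nu|z|^{2\nu}$, where
$$
c_\nu=(2\pi)^{-d}\int2(1-\cos\zeta_1)|\zeta|^{-2r}\,d\zeta\quad(\nu<1),\qquad c_1=(2\pi)^{-d}|B|.
$$

**Theorem 3.3.** *Under the General assumption, suppose that $\Lambda\to\infty$, $0\le\gamma_n\to0$ and $\tau_n\to\tau\in[0,\infty]$. Define*
$$
a(t)=\begin{cases}
\displaystyle t\int_B\eta(z)z_1^2\,dz,&\tau=\infty,\\[2mm]
\displaystyle t\int_B\frac{(1+\tau)\,\eta(z)z_1^2}{\tau+\varsigma(z)\eta(z)}\,dz,&\tau<\infty,\ \nu\le1,\\[3mm]
(1+\tau)\,t^\kappa A(t^{1-\kappa}/\tau),&\tau<\infty,\ \nu>1.
\end{cases}\tag{3.4}
$$
*Then for every $k$ we have, in probability, $F_n(f_{\mathbf x,k})\to\lambda_k$ and*
$$
\min_{(\phi_1,\dots,\phi_k)\in\mathcal B_k(a)}\ \sum_{i=1}^k\|f_{\mathbf x,i}-\phi_i\|_2\longrightarrow0. \tag{3.5}
$$

The theorem and its proof apply equally along any subsequence of sample sizes. If $\lambda_1$ is simple, the two clusters converge in measure, up to their labels and outside $\{\phi_1=0\}$, to $\{\phi_1>0\}$ and $\{\phi_1<0\}$.

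In the ridgeless case the limit operator is a positive multiple of
$$
-q^{-1}\operatorname{div}\big(q^{\,2+4(\nu-1)_+/d}\,\nabla\,\cdot\big).
$$
For a uniform density, every case gives the Neumann eigenfunctions of $X$.

Call the algorithm *consistent* if (3.5) holds in probability for every $k$ with $a(t)=t$.

**Theorem 3.4.** *Under the General assumption, the algorithm is consistent if*
$$
\begin{aligned}
&\gamma_n\to0\ \text{ and }\ \Lambda\to\infty&&\text{when }\nu\le1,\\
&\gamma_n\to0\ \text{ and }\ \gamma_n(n^2h^d)^\kappa\to\infty&&\text{when }\nu>1.
\end{aligned}\tag{3.6}
$$
*Conversely, if it is consistent for every continuous positive density on the unit cube, then* (3.6) *holds.*

Thus the ridgeless algorithm with the Laplace kernel is consistent for all these densities if and only if $n^2h^{d+1}\to\infty$.

## 4. Convergence of the clustering objective

We isolate the probabilistic input in the notion of a *typical* sequence of samples, defined in Section 4.1. The following theorem is proved at the end of this section.

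**Theorem 4.1.** *Under the hypotheses of Theorem* 3.3, *every typical sequence of samples has these properties.*

(i) *If $F_n(f_n)$ is bounded and $\langle f_n,1\rangle_n=0$, then $(f_n)$ is precompact in $L^2(\rho)$.*

(ii) *If $F_n(f_n)$ is bounded and $f_n\to u$ in $L^2(\rho)$, then $u\in H^1(X)$ and $\mathcal E(u)\le\liminf F_n(f_n)$. Moreover $\|f_n\|_n\to\|u\|_2$ and $\langle f_n,1\rangle_n\to\int u\,d\rho$.*

(iii) *For every $u\in H^1(X)$ there are $f_n\to u$ in $L^2(\rho)$ with $F_n(f_n)\to\mathcal E(u)$.*

We use some standard facts. Let $U$ be a ball or cube of fixed size, and let $\mathcal P$ be the space of polynomials of degree less than $r$. The Bramble–Hilbert lemma, in the form of [9], states that
$$
\min_{P\in\mathcal P}\|f-P\|_{H^r(U)}\le C|f|_{r,U}. \tag{4.1}
$$
By equivalence of norms in finite dimension and the Sobolev embedding, for a ball $U'\subset U$ of radius bounded below,
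$$
\|\nabla f\|_{H^{r-1}(U)}\le C\big(\|\nabla f\|_{L^1(U)}+|f|_{r,U}\big),\qquad
\sup_U|f|\le C\big(\|f\|_{L^2(U')}+|f|_{r,U}\big). \tag{4.2}
$$
The function $j\mapsto\log|f|_j$ is convex, so bounds for integer $j$ interpolate to real $j$. Finally,
$$
|f|_r^2\le\|f\|_K^2\le(1+\varepsilon)|f|_r^2+C_\varepsilon|f|_0^2. \tag{4.3}
$$
Constants are independent of $n$, and all estimates are meant for large $n$.

### 4.1. Typical samples

Assume $N\to\infty$. The edges seen from a point $x$ form the configuration
$$
\omega_{n,x}=\{((x_e-x)/\delta,\ z_e)\}\subset\mathbb R^d\times B.
$$
Configurations carry the vague topology.

An edge is *$\varepsilon$-regular* if $|z_e|>\varepsilon$ and $|x_e-x_{e'}|>\varepsilon\delta$ for every $e'\ne e$. Regular points of a configuration are defined in the same way, with $\delta=1$.

For $\ell\ge3h$, call a cube of the lattice $\ell\mathbb Z^d$ *occupied* if it contains an endpoint of an edge. An *island* $\Gamma$ at scale $\ell$ is a component of the union of the closed occupied cubes, and $|\Gamma|$ is its number of cubes. The two ends of an edge lie in the same island.

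Choose smooth functions $\psi_\Gamma$ that equal one near $\Gamma$, are supported within distance $\ell/3$ of it, and satisfy $|\nabla^j\psi_\Gamma|\le C_j\ell^{-j}$. Their supports are disjoint. We use the set of scales
$$
\mathcal L=\begin{cases}\{3h\},&\nu<1,\\ \{3\cdot2^jh:\ j\ge0,\ 3\cdot2^jh\le\sqrt{h\delta}\},&\nu=1,\\ \{\varepsilon_0\delta\},&\nu>1,\end{cases}
$$
where $1/\varepsilon_0$ is a large even integer fixed below.

**Definition 4.2.** A deterministic sequence of samples, with sizes tending to infinity, is *typical* if the following hold.

(T1) $\rho_n\to\rho$ weakly, and $N^{-1}\sum_e\Phi(x_e,z_e)\to\int_X\int_B\Phi\,q^2\,dz\,dx$ for continuous $\Phi$.

(T2) For $x$ uniform in $X$, the pair $(x,\omega_{n,x})$ converges in law to $(x,\omega)$, where $\omega\sim P_{q(x)^2}$ given $x$. For every $R\in\mathbb N$ the same holds for $(x,\omega_{n,[x]})$, where $[x]$ is the lower corner of the cube of $R\delta\mathbb Z^d$ containing $x$.

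(T3) $\lim_{\varepsilon\to0}\limsup_nN^{-1}\#\{e:\ e\text{ is not }\varepsilon\text{-regular}\}=0$.

(T4) $\sum_{\ell\in\mathcal L}\sum_{\Gamma\text{ at scale }\ell}|\Gamma|^6\le CN|\mathcal L|$.

(T5) $\|f-c\|_n^2\le C\big(\|f-c\|_2^2+\delta^{2r-1}|f|_r^2\big)$ for all $f\in\mathcal H_K$ and $c\in\mathbb R$.

(T6) $\|\nabla f\|_{L^p(X)}^2\le C_p\big(\mathcal E_{\mathbf x}(f)+\Lambda^{-1}|f|_r^2\big)$ for all $f\in\mathcal H_K$ and $1\le p<2$.

**Proposition 4.3.** *Suppose $\Lambda\to\infty$. If events $\Omega_n$ satisfy $\limsup\operatorname{Prob}(\Omega_n)>0$, then along some subsequence there are samples in $\Omega_n$ that form a typical sequence.*

**Proof.** We show that the limits in (T1)–(T3) hold in probability and that the constants in (T4)–(T6) are bounded in probability. Only $N\to\infty$ is used for (T1)–(T5).

The sum in (T1) has the stated limiting mean, and its variance is $O(1/N+1/n)$.

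For (T2), fix distinct $x,x'\in X$ and count the edges whose rescaled position and mark belong to given bounded sets around $x$ or $x'$. The indicator of a pair is independent of the indicators of pairs with disjoint indices. In this situation the Chen–Stein bound [3, Theorem 1] controls the total variation distance from a Poisson law by $C(b_1+b_2)$. Here $b_1$ sums the products of the means over intersecting pairs, and $b_2$ sums the joint means over distinct intersecting pairs. We have $b_1=O(1/n)$ and $b_2=O(n^3\delta^dh^{2d})=O(nh^d)$. Such limits go back to [22].

Convergence of means and void probabilities implies convergence in law to a simple point process [13, Proposition 16.17]. Hence $(\omega_{n,x},\omega_{n,x'})$ converges to a pair of independent Poisson processes. For bounded continuous $\Phi$, the mean of $\int_X\Phi(x,\omega_{n,x})\,dx$ therefore has the required limit, and its variance tends to zero. The proof for $[x]$ is identical.

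For (T3), the expected number of irregular edges is at most $C(\varepsilon^d+nh^d)N$. The second term accounts for edges that share a vertex.

For (T4), suppose that $j$ pairwise non-touching cubes are occupied. This requires $j$ edges with disjoint vertices, so it has probability at most $(C_0N\ell^d)^j$. A connected union of $j$ cubes contains $\lceil j/2^d\rceil$ pairwise non-touching ones, and at most $C_1^j$ such unions contain a given cube. Since $N\ell^d\le\varepsilon_0^d$, for small $\varepsilon_0$ we obtain
$$
\mathbb E\sum_\Gamma|\Gamma|^6\le C\ell^{-d}\sum_{j\ge1}j^6C_1^j(C_0N\ell^d)^{\lceil j/2^d\rceil}\le CN.
$$
The same count shows that the islands formed at scale $\varepsilon_0$ by the positions of $\omega\sim P_t$, $t\le\max q^2$, have sizes with exponential tails.

For (T5), take $\ell=\delta^{1-1/(2r)}$. Then $n\ell^d\ge N^{1/(2r)}$. By Chernoff's bound, with probability tending to one every cube of $\ell\mathbb Z^d$ has $\rho_n$-mass at most $C\ell^d$. A cube meeting $X$ lies in a ball of radius $C\ell$ that contains a ball of radius $c\ell$ inside $X$. Apply the rescaled second inequality of (4.2) on these balls and sum.

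Condition (T6) is treated in Proposition 4.4.

It suffices to impose these conditions for countably many test functions, values of $R$ and $p$, and $\varepsilon=4^{-j}$. Choose the constants so that the exceptional probabilities have a sum smaller than $\frac12\limsup\operatorname{Prob}(\Omega_n)$, using Markov's inequality with a factor $C2^j$ in (T3). A diagonal selection completes the proof. □

### 4.2. Bounding the gradient

The edges carry no information between their locations, and they leave holes much larger than $\delta$. The regularizer makes up for both defects.

**Proposition 4.4.** *If $\Lambda\to\infty$, the best constant in* (T6) *is bounded in probability for each $p<2$.*

**Proof.** First consider an edge with both ends in a cube $U$ of side $\delta$. After the rescaling $\tilde g(y)=g(\delta y)/\delta$, the functional $D_e$ is a difference quotient with step $h/\delta$. Its squared norm on $H^r(\mathbb R^d)$ is at most
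$$
C\int\min\{(\delta/h)^2,|\zeta|^2\}(1+|\zeta|^2)^{-r}\,d\zeta\le C\sigma\delta^{2-2\nu}.
$$
Split $\tilde g$ into a polynomial and a remainder by (4.1). Apply the last bound to an extension of the remainder, and equivalence of norms to the gradient of the polynomial. This gives
$$
N^{-1}(D_eg)^2\le C\big(\Lambda^{-1}|g|_{r,U}^2+\|\nabla g\|_{L^2(U)}^2\big). \tag{4.4}
$$

Put $\ell_0=\Lambda^{-1/(2r-2)}$. Then $\delta\le\ell_0\to0$ by (3.2). Let $G=B(x,\ell)$ with $x\in X$ and $\ell_0\le\ell\le1$. An edge has *type $i$* if $z_e$ is within distance $c_*$ of $\pm\frac12$ times the $i$th coordinate vector.

Call $G$ *good* if, for every $i\le d$, every cube of $c_*\ell\mathbb Z^d$ inside $X\cap G$ contains at least $c'(\ell/\delta)^d$ cubes of $\delta\mathbb Z^d$ that each contain an edge of type $i$. For $c'$ small in terms of $c_*$,
$$
\operatorname{Prob}\{G\text{ is not good}\}\le C\exp\big(-c(\ell/\delta)^d\big). \tag{4.5}
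$$
Indeed, outside an event of probability $e^{-cn}$, the sample can be coupled to contain a Poisson sample of intensity $nq/2$. For the latter, the cubes of $\delta\mathbb Z^d$ are independent. By the second moment method, each cube inside $X$ contains an edge of type $i$ with probability bounded below. Chernoff's bound and $(\ell/\delta)^d\le N\le n$ give (4.5).

Let $G$ be good, and write $f=P+g$ on $G$ according to (4.1). The set $X\cap G$ contains a ball of radius $c\ell$, and $|\nabla^2P|\le C\ell^{-1}\sup_G|\nabla P|$ on $G$. If $c_*$ is small, equivalence of norms therefore provides an index $i$ and a cube of $c_*\ell\mathbb Z^d$ inside $X\cap G$ on which $|\partial_iP|\ge c\sup_G|\nabla P|$, with $c$ independent of $c_*$. Edges of type $i$ in that cube satisfy $|D_eP|\ge\frac c4\sup_G|\nabla P|$.

Choose one such edge from each $\delta$-cube that has one. Summing over these edges and using (4.4), we obtain
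$$
\int_G|\nabla P|^2\le\frac CN\sum(D_eP)^2\le\frac CN\sum_{x_e\in G}(D_ef)^2+C\Lambda^{-1}|f|_{r,G}^2+C\int_G|\nabla g|^2.
$$
The last integral is at most $C\ell^{2r-2}|f|_{r,G}^2$. Consequently,
$$
\int_G|\nabla f|^2\le C(\ell/\ell_0)^{2r-2}\mu(G),\qquad
\mu(G):=\frac1N\sum_{x_e\in G}\eta(z_e)(D_ef)^2+\Lambda^{-1}\int_G\Psi_f. \tag{4.6}
$$

Take a maximal $\ell_0$-separated set $\{y_i\}\subset X$. Let $R_i\ge1$ be the least power of two for which $B(y_i,R_i\ell_0)$ is good. By (4.5), all the $R_i$ exist with probability at least $1-CNe^{-cN}$, and on that event they have uniformly bounded moments of every order.

A point lies in at most $CR^d$ of the balls with $R_i=R$. Hence (4.6) yields
$$
\sum_iR_i^{-2r-d}\int_{B(y_i,\ell_0)}|\nabla f|^2\le C\mu(\mathbb R^d).
$$
By Hölder's inequality,
$$
\int_X|\nabla f|^p\le C\mu(\mathbb R^d)^{p/2}\Big(\ell_0^d\sum_iR_i^{(2r+d)p/(2-p)}\Big)^{1-p/2}.
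$$
The last factor is bounded in probability. □

### 4.3. Interpolation on the edges

For the rest of Section 4, fix a typical sequence. The first lemma removes the differences of a smooth function on a set of edges, however close together they lie. It uses only (T4) and $N\to\infty$.

**Lemma 4.5.** *Let $u\in C_c^\infty(\mathbb R^d)$. Suppose that, at each scale in $\mathcal L$, the set $E'$ consists of all the edges in some family of at most $\vartheta N$ islands. Then there is a smooth $g$ with $D_eg=D_eu$ for $e\in E'$, $D_eg=0$ for $e\notin E'$, and*
$$
|g|_r^2\le C\sqrt\vartheta\,\Lambda,\qquad|g|_0^2\le C\sqrt\vartheta\,\delta^2.
$$

**Proof.** Choose $x_\Gamma\in\Gamma$. Summing over the family at scale $\ell$, put
$$
g_\ell=\sum\psi_\Gamma\,(u-u(x_\Gamma)),\qquad M_\ell=\sum|\Gamma|^3.
$$
Each $g_\ell$ has the required differences. Since the supports are disjoint,
$$
|g_\ell|_j^2\le C_j\ell^{d+2-2j}M_\ell
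$$
for integer $j\ge0$, and hence for real $j\ge0$. By (T4) and the Cauchy–Schwarz inequality, the average of $M_\ell$ over $\mathcal L$ is at most $C\sqrt\vartheta N$.

Let $g$ be the average of the $g_\ell$. The bound on $|g|_0$ follows from $\ell\le\delta$. For $\nu\ne1$, the bound on $|g|_r$ follows from $N\ell^{2-2\nu}\asymp\Lambda$.

For $\nu=1$ and $\ell\le\ell'$, the inner product of $g_\ell$ and $g_{\ell'}$ associated with $|\cdot|_r$ is at most
$$
|g_\ell|_{r-1}|g_{\ell'}|_{r+1}\le C(\ell/\ell')\sqrt{M_\ell M_{\ell'}}.
$$
Thus $|g|_r^2\le C|\mathcal L|^{-2}\sum_\ell M_\ell$. It remains to note that $|\mathcal L|\asymp\log(\delta/h)$. □

For $\nu\le1$, regular edges decouple at high frequencies. Fix a radial $\varphi\in C_c^\infty$ with $0\le\varphi\le1$ and $\varphi=1$ near zero. Write $f=f^\flat+f^\sharp$, where $f^\flat$ has Fourier transform $\varphi(\delta\zeta)\hat f(\zeta)$.

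**Lemma 4.6.** *Let $\nu\le1$ and fix $\varepsilon>0$. With sums over the $\varepsilon$-regular edges, uniformly in $f$,*
$$
\frac1N\sum\frac{(D_ef^\sharp)^2}{\varsigma(z_e)}\le(1+o(1))\,\Lambda^{-1}\|f\|_K^2. \tag{4.7}
$$
*Conversely, given uniformly bounded numbers $t_e$, there is $g$ with $D_eg=t_e$ on the regular edges, $D_eg=0$ on all other edges, $|g|_0\to0$, and*
$$
\Lambda^{-1}\|g\|_K^2\le\frac{1+o(1)}N\sum\frac{t_e^2}{\varsigma(z_e)}. \tag{4.8}
$$

**Proof.** Let $k^\sharp$ have Fourier transform $(1-\varphi(\delta\zeta))^2\hat k(\zeta)$, and put
$$
k_e(x)=h^{-1}\big(k^\sharp(x-x_e-hz_e)-k^\sharp(x-x_e)\big).
$$
The functionals $f\mapsto D_ef^\sharp$ on $\mathcal H_K$ have Gram matrix $G_{ee'}=D_ek_{e'}$. A change of variables gives
$$
G_{ee}=\frac{h^{2\nu-2}}{(2\pi)^d}\int\frac{2(1-\cos z_e\cdot\zeta)\,(1-\varphi(\delta\zeta/h))^2}{(h^2+|\zeta|^2)^r}\,d\zeta=(1+o(1))\,\sigma\varsigma(z_e),
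$$
uniformly for $|z_e|>\varepsilon$. For $\nu<1$ this follows by dominated convergence. For $\nu=1$ it follows by expanding the cosine on $h/\delta<|\zeta|<1$; the other frequencies contribute $O(1)$.

The Fourier transform of $\delta^{-2\nu}k^\sharp(\delta\,\cdot)$ is $(1-\varphi)^2(\delta^2+|\zeta|^2)^{-r}$. Its derivatives of order $j$ are $O((1+|\zeta|)^{-2r-j})$, uniformly in $\delta\le1$. Integration by parts gives
$$
|\nabla^jk^\sharp(x)|\le C_{j,\varepsilon}\,\delta^{2\nu-j}(1+|x|/\delta)^{-d-1},\qquad|x|\ge\varepsilon\delta/8. \tag{4.9}
$$
On regular edges, the off-diagonal row sums of $G$ are therefore $O(\delta^{2\nu-2})=o(\sigma)$. Hence $G=(1+o(1))\operatorname{diag}(\sigma\varsigma(z_e))$ as quadratic forms, which implies (4.7).

Choose cutoffs $\psi_e$ at scale $\varepsilon\delta$, equal to one on $B(x_e,\varepsilon\delta/4)$ and supported in $B(x_e,\varepsilon\delta/2)$. Put $\theta_e=t_e/G_{ee}$ and
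$$
g=\sum\theta_e\psi_ek_e=\sum\theta_ek_e-\sum\theta_e(1-\psi_e)k_e=:g_1-g_2.
$$
This function has the prescribed differences. Since $(1-\varphi)^4\le(1-\varphi)^2$, we have $\|g_1\|_K^2\le\theta^TG\theta$. The absence of low frequencies gives $|g_1|_0\le C\delta^r\|g_1\|_K$.

By (4.9), separation of the edges and interpolation,
$$
|g_2|_j^2\le C\delta^{2(r-j)}\delta^{2\nu-2}\sum\theta_e^2.
$$
Thus $\|g_2\|_K^2=o(\theta^TG\theta)$, which proves (4.8). Also $|g|_0^2\le C\delta^{2r}\Lambda\to0$. □

### 4.4. The lower bound

**Lemma 4.7.** *Let $r'>d/2+1$ and $g_n\in H^{r'}(\mathbb R^d)$. Suppose that $\delta^{2r'-2}|g_n|_{r'}^2$ is bounded and that $\nabla g_n\rightharpoonup\nabla u$ in $L^p(X)$ for all $1<p<2$. Along a subsequence there are, for almost every $x$, admissible pairs of intensity $q(x)^2$ and mean $\nabla u(x)$, with $r'$ in place of $r$, whose expectations $\mathbb E_x$ satisfy*
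$$
\liminf\delta^{2r'-2}|g_n|_{r'}^2\ge\int_X\mathbb E_x\mathcal R\,dx, \tag{4.10}
$$
$$
\liminf\frac1N\sum_{e\ \mathrm{regular}}w(z_e)(D_eg_n)^2\ge\int_X\mathbb E_x\sum_{\substack{(y,z)\ \mathrm{regular}\\ y\in Q_1}}w(z)(z\cdot V(y))^2\,dx. \tag{4.11}
$$
*Here $\varepsilon>0$ is arbitrary, and $w\ge0$ is radial and continuous on $\varepsilon\le|z|\le1$. If $\delta^{2r'-2}|g_n|_{r'}^2\to0$, the right side of* (4.11) *is at least*
$$
e^{-C\varepsilon^d}\int_{\varepsilon<|z|\le1}w(z)z_1^2\,dz\ \int_Xq^2|\nabla u|^2\,dx. \tag{4.12}
$$

**Proof.** Take $x$ uniform in $X$ and put $V_{n,x}=\nabla g_n(x+\delta\,\cdot)$. By (4.2) and Fubini's theorem, the $H^{r'-1}$ norm of $V_{n,x}$ on each fixed ball is bounded in probability. Since $r'-1>d/2$, these fields are tight for locally uniform convergence.

Pass to a limit $(x,\omega,V)$ in law of $(x,\omega_{n,x},V_{n,x})$. Translating the last two components by $y$ amounts to replacing $x$ by $x+\delta y$. The limit is therefore stationary given $x$, and (T2) identifies the law of $\omega$. The $L^p$ bounds give the moments of $V(0)$. By uniform integrability they also give $\mathbb E_xV(0)=\nabla u(x)$.

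Before passing to the limit, Fubini's theorem bounds the integrals over $x$ of the corresponding local quantities by the expressions on the left of (4.10) and (4.11). By Skorokhod's theorem we may assume that the triples converge almost surely. Then (4.10) follows from weak lower semicontinuity and Fatou's lemma.

Every regular point of $\omega$ is a limit of regular points $(y_e,z_e)$ of $\omega_{n,x}$, and
$$
D_eg_n=\int_0^1z_e\cdot V_{n,x}(y_e+thz_e/\delta)\,dt.
$$
Since $h/\delta\to0$, Fatou's lemma also gives (4.11).

In the last case, (4.10) and stationarity force $V$ to be a polynomial. A stationary polynomial field is constant in space. The conditional expectation given $\omega$ of any bounded function of this constant is translation invariant. By ergodicity of the Poisson process, $V$ is therefore independent of $\omega$. A Poisson point with $|z|>\varepsilon$ is regular with probability $\exp(-q(x)^2|B|^2\varepsilon^d)$. Jensen's inequality now gives (4.12). □

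**Proposition 4.8.** *If $F_n(f_n)$ is bounded and $f_n\to u$ in $L^2(\rho)$, then*
$$
\int_Xa(q^2)|\nabla u|^2\le\liminf F_n(f_n).
$$

**Proof.** Pass to a subsequence realizing the lower limit. By (T6), $\nabla f_n\rightharpoonup\nabla u$ in $L^p(X)$ for $1<p<2$.

Let $\nu>1$. Apply Lemma 4.7 with $g_n=f_n$, $r'=r$ and $w=\eta$, and let $\varepsilon\to0$. If $\tau<\infty$, we obtain the lower bound
$$
(1+\tau)\int_X\mathbb E_x[\tau^{-1}\mathcal S+\mathcal R]\,dx,
$$
and the scaling formula of Proposition 3.2 applies. For $\tau=0$ we have used that $\beta_n$ eventually exceeds every constant. If $\tau=\infty$, then $\delta^{2r-2}|f_n|_r^2\le F_n(f_n)/\alpha_n\to0$, and (4.12) applies.

Let $\nu\le1$. For real $D$,
$$
\min_t\Big\{\beta_n\eta\,(D-t)^2+\frac{\alpha_nt^2}{\varsigma}\Big\}=w_nD^2,\qquad w_n=\frac{(1+\tau_n)\eta}{\tau_n+\varsigma\eta}, \tag{4.13}
$$
and the minimizer lies between $0$ and $D$. Together with (4.7), this gives
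$$
F_n(f_n)\ge\frac{1-o(1)}N\sum_{e\ \mathrm{regular}}w_n(z_e)(D_ef_n^\flat)^2.
$$
With $r'=r+1$, (3.2) shows that
$$
|f_n^\sharp|_1^2+\delta^{2r'-2}|f_n^\flat|_{r'}^2\le C\delta^{2r-2}|f_n|_r^2\to0.
$$
Hence (4.12) applies to $g_n=f_n^\flat$. The weights $w_n$ converge uniformly on $\varepsilon\le|z|\le1$. Letting $\varepsilon\to0$ gives the coefficient (3.4). □

### 4.5. The upper bound

For $\nu>1$ we first replace a stationary field by a function supported in a large cube, without violating any constraint.

For an integer $R$, let $\mathcal W_R$ consist of the functions in $H^r(\mathbb R^d)$ supported in $[\frac12,R-\frac12]^d$, with the Hilbert norm
$$
[w]^2=2|w|_r^2-|w|_{r,Q_R}^2.
$$
If functions $w_Q\in\mathcal W_R$ are translated into disjoint cubes, their sum satisfies
$$
\Big|\sum w_Q\Big|_r^2\le\sum[w_Q]^2. \tag{4.14}
$$
This is immediate for $s=0$. For $s>0$, use $|G(x)-G(y)|^2\le2|G(x)|^2+2|G(y)|^2$ whenever $x$ and $y$ are not in the same cube, where $G$ is the $m$th gradient of the sum.

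Call an island of $\omega$ at scale $\varepsilon_0$ *interior* if it lies in $[1,R-1]^d$. Put $\iota_y=1$ if $y$ belongs to an interior island, and $\iota_y=0$ otherwise. Define
$$
M_R(\omega,\xi)=R^{-d}\inf_{w\in\mathcal W_R}\Big\{b\sum_{(y,z)\in\omega,\ y\in Q_R}\eta(z)\big(z\cdot(\iota_y\xi+\nabla w(y))\big)^2+[w]^2\Big\}. \tag{4.15}
$$

**Lemma 4.9.** *Let $\nu>1$, $0<b\le\infty$ and $0<t\le\max q^2$. For every $\xi$ and $\varepsilon>0$,*
$$
P_t\{M_R(\omega,\xi)>A_t|\xi|^2+\varepsilon\}\to0\qquad(R\to\infty).
$$

**Proof.** We may assume that $A_t|\xi|^2$ is finite. Take an admissible pair with cost at most $A_t|\xi|^2+\varepsilon/2$. Replacing $V$ by its conditional expectation given $\omega$ does not increase the cost, and it makes the pair ergodic.

Write $V=\xi+\nabla\chi$, where $\chi$ has mean zero on $Q_R$. By the ergodic theorem, almost surely $(\nabla\chi)(R\,\cdot)\rightharpoonup0$ in $L^p(Q_1)$ for $1<p<2$. Taking $p>2d/(d+2)$ and applying Rellich's theorem, we find $p_1>2$ such that
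$$
\|\chi\|_{L^{p_1}(Q_R)}=o(R^{1+d/p_1}). \tag{4.16}
$$
For a unit lattice cube $U\subset Q_R$, let $U^+$ be its concentric triple and put $Y_U=\|\nabla\chi\|_{H^{r-1}(U^+)}$. By (4.2), $Y_U$ has moments of every order $p<2$. Since $\sum Y_U^2\le(\sum Y_U^p)^{2/p}$, the ergodic theorem gives
$$
\sum_UY_U^2=O(R^{d+\vartheta})\qquad\text{for every }\vartheta>0. \tag{4.17}
$$

Let $\theta=\theta_0(\cdot/R)$, where $\theta_0\in C_c^\infty(Q_1)$, $0\le\theta_0\le1$, and $\theta_0=1$ on a cube of volume $1-\varepsilon'$. We claim that
$$
[\theta\chi]\le|\chi|_{r,Q_R}+o(R^{d/2}). \tag{4.18}
$$
Indeed, $\nabla^m(\theta\chi)-\theta\nabla^m\chi$ has $H^1$ norm at most $CR^{-1}\|\chi\|_{H^m(Q_R)}$, which is $o(R^{d/2})$ by (4.16) and (4.17). This proves the claim for $s=0$.

For $s>0$, put $G=\nabla^m\chi$ and write
$$
\theta(y)G(y)-\theta(y')G(y')=\theta(y')\big(G(y)-G(y')\big)+\big(\theta(y)-\theta(y')\big)G(y).
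$$
The first term vanishes for $y'\notin Q_R$ and contributes at most $|\chi|_{r,Q_R}$. The second contributes at most $CR^{-s}\|G\|_{L^2(Q_R)}=o(R^{d/2})$. This proves (4.18). By the ergodic theorem, $[\theta\chi]^2\le(\mathbb E\mathcal R+o(1))R^d$.

We next repair the effect of the cutoff on the constraints. With probability tending to one, all islands within distance $2\sqrt d$ of $Q_R$ have size at most $\log^2R$. For large $R$, the non-interior ones then avoid the support of $\theta$. Choose $y_\Gamma\in\Gamma$ and, summing over interior islands, define
$$
w_1=\sum\psi_\Gamma\,(\theta-\theta(y_\Gamma))\chi,\qquad
w_2=\sum\psi_\Gamma\,(1-\theta(y_\Gamma))\,\xi\cdot(y-y_\Gamma),\qquad w=\theta\chi-w_1-w_2.
$$
Then $w\in\mathcal W_R$. Near an interior island we have $\xi+\nabla w=\theta(y_\Gamma)V$, and near every other island $w=0$. The sum in (4.15) is thus at most $(\mathbb E\mathcal S+o(1))R^d$. It is exactly zero when $b=\infty$.

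Let $Z_U$ be one plus the largest size of an island within distance $2\sqrt d$ of $U$. Summing local Sobolev norms gives
$$
[w_1]^2\le CR^{-2}\sum_UZ_U^2\big(\|\chi\|_{L^2(U)}^2+Y_U^2\big).
$$
The $Z_U$ have all moments. By Hölder's inequality and (4.16), the first part is $o(R^d)$ in probability. The same holds for the second part, by (4.17) and $Z_U\le1+\log^2R$.

Finally, $[w_2]^2\le C|\xi|^2\sum_{\theta(y_\Gamma)<1}|\Gamma|^3$, and this has expectation at most $C|\xi|^2\varepsilon'R^d$ for large $R$. Since $\varepsilon'$ is arbitrary, Markov's inequality completes the proof. □

**Proposition 4.10.** *For $u\in C_c^\infty(\mathbb R^d)$ there are $f_n\to u$ in $L^2(\rho)$ with $\limsup F_n(f_n)\le\mathcal E(u)$.*

**Proof.** By a diagonal argument, it suffices to obtain the bound up to an arbitrarily small error. If $\tau=\infty$, take $f_n=u$ and use (T1) and $\gamma_n\to0$.

*The case $\tau<\infty$, $\nu\le1$.* All scales in $\mathcal L$ are $o(\delta)$, so an $\varepsilon$-regular edge is alone in its island. Apply Lemma 4.5 to the irregular edges to obtain $g'$. For a regular edge, let $t_e$ be the minimizer in (4.13) with $D=D_eu$, and obtain $g$ from Lemma 4.6.

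Put $f_n=u-g'-g$. Then $f_n\to u$, and $D_ef_n=0$ on the irregular edges. By (4.8) and (4.13),
$$
F_n(f_n)^{1/2}\le\Big(\frac{1+o(1)}N\sum_{e\ \mathrm{regular}}w_n(z_e)(D_eu)^2\Big)^{1/2}+\Big(\frac{\alpha_n}\Lambda\Big)^{1/2}\|u-g'\|_K.
$$
By (T1), the first term has upper limit at most $\mathcal E(u)^{1/2}$. By (T3) and Lemma 4.5, the upper limit of the second tends to zero with $\varepsilon$.

*The case $\tau<\infty$, $\nu>1$.* Put $b=1/\tau$. We may assume $A_t<\infty$. Rescale a cube $Q$ of $R\delta\mathbb Z^d$, with lower corner $x_Q$, to $Q_R$. Define $M_{R,n}(Q)$ as in (4.15), using the edges based in $Q$ and the islands of the sample, with three replacements:

- $b$ by $1/\tau_n$;
- $z\cdot\xi$ by $D_eu$;
- $z\cdot\nabla w(y)$ by $(\delta/h)\big(w(y+hz/\delta)-w(y)\big)$.

Suppose that $x_Q\to x$ and $\omega_{n,x_Q}\to\omega$. Suppose also that the points of $\omega$ have distinct positions, nonzero marks, and avoid the hyperplanes of $\varepsilon_0\mathbb Z^d$. A Poisson configuration has these properties almost surely. Then
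$$
\limsup_nM_{R,n}(Q)\le M_R(\omega,\nabla u(x)). \tag{4.19}
$$
To see this, note that the indicators $\iota$ eventually agree. The difference quotients converge in the dual of $\mathcal W_R$, since $H^r$ embeds in $C^{1,\vartheta}$ for some $\vartheta>0$. This suffices when $b<\infty$.

When $b=\infty$, the constraints outside $[\frac12,R-\frac12]^d$ hold automatically. Those inside are finitely many and linearly independent. Their Gram matrices converge to an invertible matrix, so the least norms of their exact solutions converge. This proves (4.19).

Call $Q$ *usable* if $Q\subset X$ and
$$
M_{R,n}(Q)\le A_{q(x_Q)^2}|\nabla u(x_Q)|^2+2\varepsilon.
$$
By (T2), Skorokhod's theorem, (4.19) and Lemma 4.9, the total volume of the other cubes meeting $X$ has an upper limit $\vartheta_R$ that tends to zero as $R\to\infty$.

Let $E'$ consist of the edges that do not belong to an interior island of a usable cube. Each island of $E'$ contains an occupied cube lying either in an unusable cube or within distance $\delta$ of the boundary of a usable one. There are at most $C(\vartheta_R+1/R)N$ such islands. Obtain $g'$ from Lemma 4.5, let $w_Q$ be the minimizers, and put
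$$
f_n=u-g'+\sum_{Q\text{ usable}}\delta\,w_Q\big((\cdot-x_Q)/\delta\big).
$$
The last sum has $L^2(\mathbb R^d)$ norm at most $C_R\delta$, so $f_n\to u$.

For an edge based in a usable cube, $D_ef_n$ is exactly the difference occurring in $M_{R,n}(Q)$. For all other edges it is zero. By (4.14) and (3.2),
$$
\Big(\tau_n^{-1}\mathcal E_{\mathbf x}(f_n)+\Lambda^{-1}|f_n|_r^2\Big)^{1/2}\le\Big(\sum_{Q\text{ usable}}|Q|\,M_{R,n}(Q)\Big)^{1/2}+C(\vartheta_R+1/R)^{1/4}+o(1).
$$
The sum has upper limit at most $\int_XA_{q^2}|\nabla u|^2+2\varepsilon|X|$. Apply (4.3), then let $R\to\infty$ and $\varepsilon\to0$. □

### 4.6. Proof of Theorem 4.1

We first finish Proposition 3.2. Take the uniform density on the unit cube, $h=n^{-3/(2d)}$, a typical sequence, and a smooth $u$ that is not constant on $X$.

For $\gamma=0$, Lemma 4.5 applied to all edges gives $f_n\to u$ with $F_n(f_n)$ bounded. Proposition 4.8 then shows that $A(\infty)<\infty$.

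If $A(b)=0$ for some $b$, take $\gamma=1/(b\Lambda)$. Proposition 4.10 gives $f_n\to u$ with $F_n(f_n)\to0$, which contradicts (T6). Thus the function $a$ in (3.4) is continuous, positive and finite in every case.

Now suppose $F_n(f_n)$ is bounded. By (3.2),
$$
\delta^{2r-1}|f_n|_r^2\le C\delta\to0. \tag{4.20}
$$

For (i), let $c_n=\int f_n\,d\rho$. By (T6) with $p>2d/(d+2)$, the sequence $f_n-c_n$ is precompact in $L^2(\rho)$. By (T5), $|c_n|\le\|f_n-c_n\|_n$ is bounded.

For (ii), the inequality is Proposition 4.8, and positivity of $a$ gives $u\in H^1(X)$. For every $v\in C_c^\infty(\mathbb R^d)$, (T5) and (4.20) give
$$
\limsup\|f_n-v\|_n\le C\|u-v\|_2.
$$
Approximating $u$ by such $v$ and using (T1) proves the two remaining limits.

Statement (iii) follows from Proposition 4.10, part (ii), and the density of smooth functions in $H^1(X)$. □

## 5. Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3.** If the conclusion failed, Proposition 4.3 would provide a typical sequence along which the error stays above a positive constant. It therefore suffices to prove convergence along a subsequence of any typical sequence.

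Let $\phi_0=1,\phi_1,\dots,\phi_k$ be orthonormal eigenfunctions of $L_a$, and choose $u_{i,n}\to\phi_i$ as in Theorem 4.1(iii). The functional $F_n$ is a quadratic form on the subspace where it is finite. By the parallelogram identity,
$$
F_n(u_{i,n}+u_{j,n})+F_n(u_{i,n}-u_{j,n})\to\mathcal E(\phi_i+\phi_j)+\mathcal E(\phi_i-\phi_j).
$$
Theorem 4.1(ii) forces each summand to converge separately. Hence the matrices of $F_n$ and $\|\cdot\|_n^2$ on $u_{0,n},\dots,u_{k,n}$ converge to $\operatorname{diag}(\lambda_0,\dots,\lambda_k)$ and to the identity.

The span of these functions has a $k$-dimensional subspace with empirical mean zero. The min–max principle gives
$$
\limsup F_n(f_{\mathbf x,k})\le\lambda_k. \tag{5.1}
$$

By Theorem 4.1(i), along a subsequence $f_{\mathbf x,i}\to u_i$ in $L^2(\rho)$ for $i\le k$. By part (ii) and polarization, the $u_i$ are orthonormal and have mean zero. Moreover,
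$$
\mathcal E(u_i)\le\liminf F_n(f_{\mathbf x,i})\le\lambda_i.
$$
Induction on $i$, using the variational characterization of $\lambda_i$, shows that equality holds and that $L_au_i=\lambda_iu_i$. Together with (5.1), this proves both assertions. □

**Proof of Theorem 3.4.** For sufficiency, pass to subsequences along which $\tau_n$ converges. Under (3.6), each resulting function $a$ in (3.4) is a multiple of $t$.

For necessity, let $X$ be the unit cube, and let $q$ depend only on the first coordinate $\xi$. Let $\phi$ be the first nonconstant eigenfunction of the one-dimensional classical problem, with eigenvalue $\lambda$. It is also an eigenfunction on $X$, and
$$
q(\xi)^2\phi'(\xi)=-\lambda\int_0^\xi q\phi. \tag{5.2}
$$
Since $\phi$ has mean zero and changes sign once, the right side is a $C^1$ function without zeros in $(0,1)$.

*Step 1: $\gamma_n\to0$ and $\Lambda\to\infty$ are necessary.* Suppose that one of them fails, and fix $k$. For any $(k+1)$-dimensional space $\mathcal U\subset\mathcal H_K$, the min–max principle gives
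$$
\max_{i\le k}\|f_{\mathbf x,i}\|_K^2\le\sup_{f\in\mathcal U\setminus\{0\}}\frac{\gamma_n^{-1}\mathcal E_{\mathbf x}(f)+\|f\|_K^2}{\|f\|_n^2}. \tag{5.3}
$$
Start with a fixed space $\mathcal U\subset C_c^\infty$ on which $\|\cdot\|_2$ is a norm. Along a subsequence, one of three cases occurs.

- If $\gamma_n\ge c>0$, then (5.3) is bounded in probability, because $\mathbb E\mathcal E_{\mathbf x}(u)$ is bounded for smooth $u$.
- If $N$ is bounded, the Chen–Stein bound shows that the graph has no edges with probability bounded away from zero.
- If $N\to\infty$ and $\Lambda$ is bounded, apply Lemma 4.5 to all edges and to a basis of $\mathcal U$, replacing each $u$ by $u-g$. The new functions have zero graph energy and norms bounded in probability. By (T5), $\|g\|_n\to0$ in probability.

In each case the first $k$ target functions lie in a fixed ball of $\mathcal H_K$ with probability bounded away from zero. That ball is compact in $L^2(\rho)$. Consistency would therefore put a system of the first $k$ classical eigenfunctions in $H^r(X)$. As $k$ is arbitrary, $\phi\in H^r(X)$.

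By (5.2), $q^{-2}$ would then belong to $H^\vartheta_{\rm loc}(0,1)$ for some $\vartheta>0$. This fails when $q^{-2}$ is proportional to $2+\sum_{j\ge1}j^{-2}\cos(2^j\pi\xi)$.

*Step 2: for $\nu>1$, $\tau_n\to\infty$ is necessary.* Suppose that $\tau_n\to\tau<\infty$ along a subsequence. By Step 1, Theorem 3.3 applies. Its coefficient satisfies
$$
0<a(t)/t\le(1+\tau)A(\infty)\,t^{\kappa-1}\to0\qquad(t\to0).
$$
We can therefore choose $q$ so that $a(q^2)/q^2$ is not constant.

If the algorithm were consistent, (3.5) would show that $L_a$ and the classical operator share a system of their first $k$ eigenfunctions, for every $k$. The classical eigenspace of $\lambda$ would then be invariant under $L_a$. The operator $L_a$ also preserves functions of $\xi$ alone, and the only such functions in that eigenspace are the multiples of $\phi$.

Thus $L_a\phi=\lambda'\phi$ for some $\lambda'$, that is, $a(q^2)\phi'=-\lambda'\int_0^\xi q\phi$. Comparison with (5.2) makes $a(q^2)/q^2$ constant, a contradiction. □

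The results above concern densities on Euclidean domains and compactly supported similarities. They give no convergence rates, and $A$ is characterized variationally rather than computed. Data on submanifolds, analytic kernels, and the range of bandwidths between $nh^d\asymp1$ and the connectivity threshold are not treated here.
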